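# A Short Proof of the Dynamic Regret Bound for Online Tracking of Structural Equation Model Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaman, Lopez Ramos, and Beferull-Lozano showed that an online proximal gradient algorithm tracks a sparse, time-varying structural equation model (SEM) with dynamic regret at most proportional to the path length of the optimal solutions. This paper gives a short, self-contained proof of their theorem, with the same constant and the same range of step sizes. One inequality, evaluated at the origin and at the current minimizer, supplies everything that is needed about the update. The same inequality also yields a second bound, whose constant does not depend on the regularization parameter.

## I. Introduction

The links of a network often have to be inferred from time series recorded at its nodes. SEMs do this by expressing the signal at each node through the signals at the other nodes and an external input. For networks that change over time, Baingana, Mateos, and Giannakis [1] proposed a dynamic SEM with sparsity-promoting online estimators. Zaman, Lopez Ramos, and Beferull-Lozano [2] proved an explicit dynamic regret bound for an estimator of this type.

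Regret bounds in terms of path length go back to [3]. For smooth, strongly convex losses, [4] obtains such a bound by showing that each step contracts the distance to the current minimizer. This approach was extended to nonsmooth regularizers in [5]–[7] and applied to autoregressive topologies in [8]. The shortest version we know is that of [7], also recalled in [9, Remark 6]. It combines the nonexpansiveness of the proximal operator with the fixed-point characterization of the minimizer. However, it assumes bounded subgradients. In the SEM problem the losses are quadratic and the domain is unbounded, so such a bound must be proved along the iterates. This takes about half of the proof in [2].

In this paper, the outline of [4] is retained, but boundedness and contraction are obtained together, as two instances of one inequality. That inequality is the optimality condition of the update, recentered at an arbitrary point. Testing optimality conditions at well-chosen points is a classical technique for proximal maps and variational inequalities [10], [11]. The contribution here is to let it replace the separate arguments of [2] and [7].

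Sec. II recalls the model and the algorithm. Sec. III states and proves the theorem of [2], using no result from the cited works. Sec. IV, which that proof does not need, examines how far the constant can be reduced, and Sec. V concludes.

## II. Model and Problem Formulation

A network of $N$ nodes is observed under $C$ contagions. The dynamic SEM of [1] is

$$
Y^t=A^tY^t+B^tX+E^t, \tag{1}
$$

where $Y^t=[y_{ic}^t]\in\mathbb R^{N\times C}$ holds the observations at time $t$, $X=[x_{ic}]\in\mathbb R^{N\times C}$ the external inputs, and $E^t$ the errors. The unknowns are the adjacency matrix $A^t$, which has zero diagonal, and the diagonal matrix $B^t$.

The estimation problem separates across nodes, so we fix a node $i$ and omit it from most of the notation. Let $v\in\mathbb R^N$ list the $N-1$ off-diagonal entries of row $i$ of $A$, followed by $b_{ii}$. Let $y_t\in\mathbb R^C$ be row $i$ of $Y^t$, written as a column. Let $Z_t\in\mathbb R^{N\times C}$ consist of the other rows of $Y^t$, followed by row $i$ of $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product.

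Given a forgetting factor $\gamma\in(0,1)$ and a regularization parameter $\lambda\ge0$, the loss at time $t$ is $h_t\triangleq f_t+\Omega$, where

$$
f_t(v)\triangleq\frac12\sum_{\tau=1}^t\gamma^{t-\tau}\|y_\tau-Z_\tau^\top v\|^2,
\qquad
\Omega(v)\triangleq\lambda\sum_{j=1}^{N-1}\big|[v]_j\big|. \tag{2}
$$

Thus $\nabla f_t(v)=\Phi_tv-r_t$, with

$$
\Phi_t\triangleq\sum_{\tau=1}^t\gamma^{t-\tau}Z_\tau Z_\tau^\top,
\qquad
r_t\triangleq\sum_{\tau=1}^t\gamma^{t-\tau}Z_\tau y_\tau. \tag{3}
$$

### A. Proximal online gradient algorithm

The estimator of [2] takes one proximal gradient step per time instant:

$$
v_{t+1}=\arg\min_v\ \frac1{2\alpha}\big\|v-v_t+\alpha\nabla f_t(v_t)\big\|^2+\Omega(v). \tag{4}
$$

It is summarized below, with $L_f$ as in assumption A3 of Sec. III.

> **Algorithm 1** (from [2], for node $i$)
>
> **Input:** $\gamma$, $\lambda$, $\alpha\in(0,1/L_f]$, $X$, $\{Y^t\}_{t=1}^T$.
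>
> **Initialization:** $v_1=0$, $\Phi_0=0$, $r_0=0$.
>
> **For** $t=1,\dots,T$: set $\Phi_t=\gamma\Phi_{t-1}+Z_tZ_t^\top$ and $r_t=\gamma r_{t-1}+Z_ty_t$, then compute $v_{t+1}$ from (4).

## III. Dynamic Regret Analysis

Let $v_t^\star$ denote the minimizer of $h_t$. The dynamic regret and the path length of node $i$ are

$$
R_d^i[T]\triangleq\sum_{t=1}^T\big[h_t(v_t)-h_t(v_t^\star)\big],
\qquad
W_i[T]\triangleq\sum_{t=2}^T\|v_t^\star-v_{t-1}^\star\|.
$$

The following are assumed for all nodes, contagions, and times:

- **A1.** *Bounded process:* $|y_{ic}^t|^2\le B_{xy}$ and $|x_{ic}|^2\le B_{xy}$.
- **A2.** *Strong convexity:* $\Phi_t\succeq\beta I$, with $\beta>0$.
- **A3.** *Lipschitz smoothness:* $\Phi_t\preceq L_fI$.

By A2, $v_t^\star$ exists and is unique. By A1, each of the $N$ entries of $Z_\tau y_\tau$ has modulus at most $CB_{xy}$. Together with A2, A3, and $\alpha\le1/L_f$, this gives

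$$
\|r_t\|\le M\triangleq\frac{B_{xy}C\sqrt N}{1-\gamma},
\qquad
0\preceq H_t\triangleq I-\alpha\Phi_t\preceq(1-\alpha\beta)I. \tag{5}
$$

We will use the first-order optimality condition: if $\phi$ is differentiable and $w$ minimizes $\phi+\Omega$, then

$$
\langle\nabla\phi(w),z-w\rangle+\Omega(z)-\Omega(w)\ge0\qquad\text{for all }z. \tag{6}
$$

To verify it, compare $w$ with $w+\theta(z-w)$, use the convexity of $\Omega$, divide by $\theta$, and let $\theta\downarrow0$.

**Theorem 1** ([2, Theorem 1]). *Under A1–A3, Algorithm 1 satisfies*

$$
R_d^i[T]\le D_h\big(\|v_1^\star\|+W_i[T]\big),
$$

*where*

$$
D_h\triangleq\frac1{\alpha\beta}\left(\frac{B_{xy}C\sqrt N}{1-\gamma}\Big(1+\frac{L_f}{\beta}\Big)+\lambda\sqrt{N-1}\right).
$$

*Proof.* Since $\nabla f_t$ is affine, for every $z$ we have

$$
v_{t+1}-v_t+\alpha\nabla f_t(v_t)=(v_{t+1}-z)-H_t(v_t-z)+\alpha\nabla f_t(z).
$$

Hence condition (6) for the update (4) reads

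$$
\|v_{t+1}-z\|^2+\alpha\Gamma_t(z)\le\langle H_t(v_t-z),\,v_{t+1}-z\rangle, \tag{7}
$$

where $\Gamma_t(z)\triangleq\langle\nabla f_t(z),v_{t+1}-z\rangle+\Omega(v_{t+1})-\Omega(z)$. By (5), the right side of (7) is at most $(1-\alpha\beta)\|v_t-z\|\,\|v_{t+1}-z\|$.

Now $\Gamma_t(0)\ge-M\|v_{t+1}\|$ by (5), and $\Gamma_t(v_t^\star)\ge0$ by (6). Taking $z=0$ and $z=v_t^\star$ in (7) therefore gives

$$
\|v_{t+1}\|\le(1-\alpha\beta)\|v_t\|+\alpha M,
\qquad
\|v_{t+1}-v_t^\star\|\le(1-\alpha\beta)\|v_t-v_t^\star\|. \tag{8}
$$

By induction from $v_1=0$, the first inequality yields $\|v_t\|\le M/\beta$. The second says that the progress $\Delta_t\triangleq\|v_t-v_t^\star\|-\|v_{t+1}-v_t^\star\|$ is at least $\alpha\beta\|v_t-v_t^\star\|$. Since $f_t$ is convex and $\Omega$ obeys the triangle inequality,

$$
\begin{aligned}
h_t(v_t)-h_t(v_t^\star)
&\le\langle\Phi_tv_t-r_t,\,v_t-v_t^\star\rangle+\Omega(v_t-v_t^\star)\\
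&\le\Big(\frac{L_fM}{\beta}+M+\lambda\sqrt{N-1}\Big)\|v_t-v_t^\star\|\ \le\ D_h\Delta_t,
\end{aligned} \tag{9}
$$

where the middle step applies Cauchy–Schwarz to both terms. It remains to sum over $t$. Regrouping, and dropping the term $-\|v_{T+1}-v_T^\star\|$, we get

$$
\sum_{t=1}^T\Delta_t\le\|v_1^\star\|+\sum_{t=2}^T\big(\|v_t-v_t^\star\|-\|v_t-v_{t-1}^\star\|\big)\le\|v_1^\star\|+W_i[T]. \tag{10}
$$

This proves the theorem. ∎

**Remarks.**

1. Adding the bounds of the $N$ nodes gives the network-wide bound of [2]. In particular, sublinear path lengths imply sublinear regret.

2. The statement in [2] is printed with an equality sign, but it is announced and proved there as the upper bound above. It also assumes that $\|v_t^\star-v_{t+1}^\star\|$ is uniformly bounded, which is not needed. The value $\gamma=1$, admitted in the model of [2], makes $D_h$ infinite and leaves nothing to prove.

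3. In [2], the contraction is derived from the fixed-point characterization of $v_t^\star$, the nonexpansiveness of the proximal operator, and the coercivity inequality for smooth, strongly convex functions. The proof in [7] keeps the first two of these tools. A separate argument in [2] bounds the iterates through the shrinkage property of soft thresholding, and a cited lemma bounds the subgradients of $\Omega$. The proof above invokes none of these five facts: both estimates in (8) are substitutions into (7).

## IV. Tightness of the Bound

The proof of Theorem 1 applies Cauchy–Schwarz to (7). Expanding the inner product exactly instead removes $\lambda$ from $D_h$ and replaces $L_f/\beta$ by $\sqrt5$. We have not found the resulting bound in the literature. Inequality (11) below is a version, for quadratic losses, of the standard proximal gradient inequality [12], and shifting the regularizer by one time step is a device from [13].

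**Theorem 2.** *Under A1–A3, Algorithm 1 satisfies*

$$
R_d^i[T]\le\frac{(1+\sqrt5)M}{\alpha\beta}\big(\|v_1^\star\|+W_i[T]\big).
$$

*Proof.* Fix $t$ and set

$$
p=v_t-v_t^\star,\qquad q=v_{t+1}-v_t^\star,\qquad \sigma=\|p\|+\|q\|,\qquad g=\nabla f_t(v_t^\star).
$$

Let $K=\alpha\Phi_t$ and $H=H_t=I-K$, and write $\|w\|_S^2=w^\top Sw$ for $S\succeq0$. Substituting $2\langle Hp,q\rangle=\|p\|_H^2+\|q\|_H^2-\|p-q\|_H^2$ into (7) at $z=v_t^\star$ gives

$$
\sigma\Delta_t=\|p\|^2-\|q\|^2\ge2\alpha\Gamma_t(v_t^\star)+\|p\|_K^2+\|q\|_K^2+\|p-q\|_H^2. \tag{11}
$$

All four terms on the right are nonnegative. Moreover, $\|p\|_K^2+\|q\|_K^2$ is at least $\alpha\beta\sigma^2/2$ and at least $\|p-q\|_K^2/2$. Hence $\sigma\Delta_t\ge\alpha\beta\sigma^2/2$ and $\sigma\Delta_t\ge\|p-q\|^2/2$. Multiplying these two inequalities gives

$$
\|p-q\|\le\frac{2\Delta_t}{\sqrt{\alpha\beta}}, \tag{12}
$$

which also holds trivially when $\sigma=0$.

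Let $Q_t\triangleq f_t(v_t)+\Omega(v_{t+1})-h_t(v_t^\star)$. Expand the quadratic $f_t$ at $v_t^\star$, and then use (11), (12), and $\sigma/2\le M/\beta+\|v_t^\star\|$:

$$
\begin{aligned}
Q_t&=\Gamma_t(v_t^\star)+\frac{\|p\|_K^2}{2\alpha}+\langle g,p-q\rangle\\
&\le\frac{\Delta_t}{\alpha}\Big(\frac M\beta+\|v_t^\star\|+2\sqrt{\alpha/\beta}\,\|g\|\Big).
\end{aligned} \tag{13}
$$

Condition (6) with $w=v_t^\star$ and $z=0$ shows that $\langle g,v_t^\star\rangle\le0$. Since $r_t=\Phi_tv_t^\star-g$ and $\alpha I\preceq\Phi_t^{-1}\preceq I/\beta$,

$$
\frac{M^2}{\beta}\ge\|r_t\|_{\Phi_t^{-1}}^2
=\|v_t^\star\|_{\Phi_t}^2-2\langle g,v_t^\star\rangle+\|g\|_{\Phi_t^{-1}}^2
\ge\beta\|v_t^\star\|^2+\alpha\|g\|^2.
$$

By Cauchy–Schwarz, $\|v_t^\star\|+2\sqrt{\alpha/\beta}\,\|g\|\le\sqrt5\,M/\beta$, so (13) gives $Q_t\le(1+\sqrt5)M\Delta_t/(\alpha\beta)$. Finally, $\Omega(v_1)=0$ implies $\sum_{t=1}^TQ_t=R_d^i[T]+\Omega(v_{T+1})\ge R_d^i[T]$, and (10) completes the proof. ∎

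**Remarks.**

1. The last diagonal entry of $\Phi_t$ equals that of $\Phi_1$ multiplied by $1+\gamma+\dots+\gamma^{t-1}$. Hence $L_f/\beta\ge1+\gamma+\dots+\gamma^{T-1}$. The constant of Theorem 2 is therefore smaller than $D_h$ whenever, for example, $\gamma\ge3/4$ and $T\ge3$.

2. Both proofs use the data only through A2, A3, and $\|r_t\|\le M$. Among all quadratic losses with these properties, the order $M/(\alpha\beta)$ cannot be improved. To see this, take $\lambda=0$, $\Phi_t=\beta I$, and a constant $r_t$ of norm $M$. Then $W_i[T]=0$, $\|v_1^\star\|=M/\beta$, and $v_t-v_1^\star=-(1-\alpha\beta)^{t-1}v_1^\star$, so
$$
\lim_{T\to\infty}R_d^i[T]=\frac{\|v_1^\star\|^2}{2\alpha(2-\alpha\beta)}\ge\frac{M}{4\alpha\beta}\|v_1^\star\|.
$$
No lower bound is claimed for the narrower class of losses generated by (3).

## V. Conclusion

The dynamic regret bound of [2] follows, with its original constant, from the optimality condition of the update evaluated at two points. The origin gives boundedness of the iterates, and the current minimizer gives contraction. The regret at each instant is then at most a constant times the progress made toward the minimizer, and the total progress is at most the initial error plus the path length. An exact expansion of the same condition gives a constant that is free of the regularization parameter.
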